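\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Alg}{\mathrm{Alg}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}

\title{Greedy Selection under Independent Increments:\\ A Proof without Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $N$ i.i.d.\ processes with independent increments are eliminated on a fixed schedule until one remains. Yang showed that always keeping the current leaders maximizes the expected final value of the survivor. We give a short proof that uses no coupling. A selection algorithm can be read as a function of the increments alone, so the best achievable performance is automatically monotone in the starting values. The theorem then follows by induction, conditioning on the first stage. The argument allows arbitrary increment laws and arbitrary tie-breaking.
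\end{abstract}

\section{Related Work}

The theorem is due to Yang \cite[Theorem 4.1]{yang}, who proposed the model as an idealization of Speculative Rejection for language models \cite{sun}. Yang's proof builds an alignment map on path space that reassigns increments according to rank. A Jacobian computation is used to show that the map preserves the law, and an induction with an order-statistics lemma gives a pathwise comparison. Rank couplings of this kind appeared earlier for branching random walks with selection; see B\'erard and Gou\'er\'e \cite[Lemma 1]{bg} and Mallein \cite[Section 4.2]{mallein}. We know of no other published proof of Yang's theorem.

Our proof combines two familiar ideas from stochastic control. One is Bellman's principle of optimality \cite{bellman}. The other is the folklore observation that a decision maker in a better position can imitate one in a worse position; see \cite[Section 3.2]{kpv} for a simulation argument of this type in a secretary problem. This observation lets us bypass the usual route to monotonicity, which propagates it through the Bellman recursion \cite{sm}. What we add is the application of these ideas to Yang's theorem. No result from the cited works is assumed.

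\section{Problem Setting}

Let $S_1,\dots,S_N$ be i.i.d.\ real-valued processes on $\{0,1,\dots,T\}$ that start at $0$ and have independent, not necessarily stationary, increments. For a deterministic starting vector $x\in\RR^N$, put
\[
X_i(t)=x_i+S_i(t).
\]
The model of \cite{yang} is the case $x=0$. Fix times $0<t_1<\dots<t_k=T$ and sizes $N>n_1>\dots>n_k=1$.

\begin{definition}[Iterative Selection Algorithm]
An \emph{algorithm} chooses sets
\[
[N]=\Sigma_0\supset\Sigma_1\supset\dots\supset\Sigma_k=\{I\},\qquad |\Sigma_j|=n_j,
\]
where $\Sigma_j$ is a measurable function of the history $\HH_j$, which records $S_i(t)$ for $i\in\Sigma_{l-1}$, $t\le t_l$ and $1\le l\le j$. Its \emph{payoff} from $x$ is $\Alg=x_I+S_I(T)$.
\end{definition}

Since $x$ is deterministic, observing $S_i$ is equivalent to observing $X_i$. We use $S_i$ because \emph{the set of algorithms is then the same for every $x$}.

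\section{Greedy Selection and the Optimal Value}

\begin{definition}[Greedy Selection Algorithm]
An algorithm is \emph{greedy from $x$} if at every stage $j$ it keeps $n_j$ members of $\Sigma_{j-1}$ with the largest values $X_i(t_j)$, breaking ties in any measurable way. We write $\Sigma_j^*$ for its sets and $\Alg^*$ for its payoff.
\end{definition}

\begin{definition}[Optimal Value]
For a fixed threshold $c\in\RR$, the \emph{optimal value} is
\begin{equation}\label{eq:value}
V(x)=\sup\,\PP\bigl(x_I+S_I(T)>c\bigr),
\end{equation}
where the supremum is over all algorithms.
\end{definition}

\begin{proposition}[Higher Starts Are Better]\label{prop:monotone}
The function $V$ is nondecreasing in each coordinate and symmetric. Hence, if its arguments are to be chosen from a longer list of numbers, choosing the largest ones maximizes it.
\end{proposition}

This can be read off from \eqref{eq:value}. Appendix~\ref{app:monotone} writes out the check.

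\section{Main Result}

\begin{theorem}\label{thm:main}
For every starting vector $x$, every algorithm, and every algorithm that is greedy from $x$,
\begin{equation}\label{eq:tail}
\PP(\Alg>c)\le\PP(\Alg^*>c)\qquad\text{for all }c\in\RR.
\end{equation}
Consequently, $\EE[\Alg]\le\EE[\Alg^*]$ whenever both expectations exist in $[-\infty,\infty]$.
\end{theorem}

\begin{proof}
Fix $c$. We prove \eqref{eq:tail} for all instances of the problem by induction on the number $k$ of stages. If $k=1$, then $\Alg^*=\max_i X_i(T)\ge\Alg$.

For $k>1$, let $V'$ be the optimal value of the problem that remains after time $t_1$. That problem has $n_1$ i.i.d.\ copies of $S_1(t_1+\cdot)-S_1(t_1)$, with times $t_j-t_1$ and sizes $n_j$ for $2\le j\le k$.

Condition on $\HH_1$, which is the same for both algorithms. This fixes $\Sigma_1$, $\Sigma_1^*$ and the numbers $y_i=X_i(t_1)$, and by independence it leaves the law of the later increments unchanged. So each algorithm continues as an algorithm for the remaining problem, started from the values it kept. The greedy one continues greedily, and therefore attains $V'$ by the induction hypothesis. Thus
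\begin{equation}\label{eq:chain}
\PP(\Alg>c\mid\HH_1)\;\le\;V'\bigl((y_i)_{i\in\Sigma_1}\bigr)\;\le\;V'\bigl((y_i)_{i\in\Sigma_1^*}\bigr)\;=\;\PP(\Alg^*>c\mid\HH_1),
\end{equation}
where the middle step is Proposition~\ref{prop:monotone} applied to $V'$. Averaging over $\HH_1$ gives \eqref{eq:tail}.

The claim about expectations follows from $\EE[Z]=\int_0^\infty\PP(Z>c)\,dc-\int_{-\infty}^0\PP(Z\le c)\,dc$.
\end{proof}

\section{Discussion}

The proof is short because it asks for monotonicity of the \emph{optimum}, and never has to follow greedy selection past its first step. On a fixed realization, the greedy payoff is not monotone in $x$. For example, take $N=3$, $(t_1,t_2)=(1,2)$, $(n_1,n_2)=(2,1)$, and a realization with $S(1)=(0,0,0)$ and $S(2)=(0,10,0)$. Greedy selection earns $11$ from $x=(2,1,0)$, but only $3$ from the higher start $(2,1,3)$. A rank coupling gets around this by rematching the increments at every stage. The supremum in \eqref{eq:value} has no such difficulty, since any algorithm used from the lower start is still available from the higher one.

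As a result, the index systems, the alignment map, the proof of measure preservation and the order-statistics lemma of \cite{yang} are all unnecessary. There is also no Bellman recursion to set up and no monotonicity to carry through it. The only statement passed from one stage to the next is the theorem itself.

The Jacobian argument in \cite{yang} discards ties as a null set. The present proof needs no such step, so it covers lattice walks as written. The coupling does give an explicit pathwise comparison, which our proof does not. That comparison also implies \eqref{eq:tail} where it applies, so the contribution here is the proof rather than the distributional form of the statement.

\begin{thebibliography}{9}

\bibitem{bellman}
R.~Bellman.
\newblock \emph{Dynamic Programming}.
\newblock Princeton University Press, 1957.

\bibitem{bg}
J.~B\'erard and J.-B.~Gou\'er\'e.
\newblock Brunet--Derrida behavior of branching-selection particle systems on the line.
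\newblock \emph{Communications in Mathematical Physics}, 298:323--342, 2010. arXiv:0811.2782.

\bibitem{kpv}
T.~Kesselheim, A.~Psomas, and S.~Vardi.
\newblock How to hire secretaries with stochastic departures.
\newblock arXiv:1909.08660, 2019.

\bibitem{mallein}
B.~Mallein.
\newblock $N$-branching random walk with $\alpha$-stable spine.
\newblock arXiv:1503.03762, 2015.

\bibitem{sm}
J.~E.~Smith and K.~F.~McCardle.
\newblock Structural properties of stochastic dynamic programs.
\newblock \emph{Operations Research}, 50(5):796--809, 2002.

\bibitem{sun}
H.~Sun, M.~Haider, R.~Zhang, H.~Yang, J.~Qiu, M.~Yin, M.~Wang, P.~Bartlett, and A.~Zanette.
\newblock Fast Best-of-$N$ decoding via speculative rejection.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2024.

\bibitem{yang}
H.~Yang.
\newblock Greedy selection under independent increments: A toy model analysis.
\newblock arXiv:2506.17941, 2025.

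\end{thebibliography}

\appendix
\section{Omitted Proofs and Comments}

\subsection{Proof for Proposition~\ref{prop:monotone}}\label{app:monotone}

For a fixed algorithm, $I$ does not depend on $x$. So each probability in \eqref{eq:value} is nondecreasing in $x$, and so is their supremum. Relabeling the processes permutes the set of algorithms and preserves the law of $(S_1,\dots,S_N)$, so $V$ is symmetric. Finally, given any choice from a longer list, replace each chosen entry outside the top set by a distinct unchosen entry of the top set. This produces the top set in some order and lowers no coordinate. \qed

\subsection{Comments on Theorem~\ref{thm:main}}

The conditioning in \eqref{eq:chain} is Fubini's theorem: substitute a value of $\HH_1$ into the selection maps and integrate over the later increments, which are independent of $\HH_1$. The chain holds for every such value, and only its two ends are averaged. Hence no measurability of $V'$ is needed.

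If $\EE|S_1(T)|<\infty$, both expectations in the theorem are finite, since every payoff is bounded in absolute value by $\sum_i|X_i(T)|$. The theorem extends to randomized algorithms by applying \eqref{eq:tail} conditionally on their independent random seeds.

\end{document}
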